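# How Many Iterates Must Be Exempt When Making Gradients Small Fast?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent guarantees a squared gradient norm of order $1/k^2$ at every iterate. The method FISTA+FISTA-G of Lee, Park, and Ryu guarantees order $1/K^4$, but only at a final iterate chosen in advance. They asked whether order $1/k^3$ can hold at all iterates.

We determine how many of the first $K$ iterates must be exempted from a $1/k^q$ guarantee. We consider deterministic first-order methods for smooth convex functions, with bounded initial distance and unrestricted dimension. The iterates are the query points, and the exempt indices are fixed beforehand. The answer is $\Theta(K^{q/4})$ for $3\le q\le4$, and $K^{q(q-1)/8}$ up to logarithmic factors for $2<q<3$.

The rate $1/k^3$ is therefore a threshold. For $q\ge3$, restarting FISTA+FISTA-G is optimal, and a single function forces the required number of violations. For $q<3$, a new adaptive method, given $K$ and the distance bound, needs polynomially fewer exceptions than restarting.

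## 1 Introduction

Let $f$ be convex and $L$-smooth, with a minimizer within distance $R$ of the starting point. Gradient descent satisfies $\|\nabla f(x_k)\|^2=\mathcal O(L^2R^2/k^2)$ for every $k$ [14]. The optimal rate after $K$ iterations is $\mathcal O(L^2R^2/K^4)$, and Lee, Park, and Ryu [10] attain it even for composite problems. Their guarantee concerns only the last iterate of a run of prescribed length. They leave open whether an anytime method can have a last-iterate rate of $\mathcal O(L^2R^2/k^3)$ or better.

We show that no deterministic method can, and we measure how far every such method falls short. We allow the guarantee to fail on a set of exceptional iterations and find the smallest possible size of that set.

### 1.1 Preliminaries and notations

Let $\mathcal F(L,R)$ be the class of convex functions on $\mathbb R^d$ that have an $L$-Lipschitz gradient and a minimizer within distance $R$ of $x_0$.

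A *method* starts at $x_0$ and chooses each query $x_k$ deterministically from the earlier values and gradients. It may be adaptive, need not satisfy a span condition, and may know $L$, $R$, $d$, and $K$. As in the methods of [10], the iterates are the queries. If stored points could be reported without being queried, restarts would make the question trivial.

For $E\subseteq\{0,1,\dots\}$, write $n_E(K)=|E\cap[0,K]|$. A method has *rate $q$ outside $E$ through time $K\le\infty$*, with constant $C$, if

$$
\|\nabla f(x_k)\|^2\le \frac{CL^2R^2}{(k+1)^q}\qquad\text{for all } f\in\mathcal F(L,R)\text{ and all }k\le K,\ k\notin E. \tag{1}
$$

Neither $C$ nor $E$ may depend on $f$ or $d$. The notation $\tilde{\mathcal O}$ hides logarithmic factors.

For a convex function $g\colon\mathbb R^d\to\mathbb R$, the Moreau envelope is

$$
M_g(x)=\min_y\Big\{g(y)+\tfrac12\|y-x\|^2\Big\},
$$

and the minimum is attained at $y=\operatorname{Prox}_g(x)$. The function $M_g$ is convex and $1$-smooth. It satisfies $M_g\le g$ and has the same minimum and minimizers as $g$. Moreover, $\nabla M_g(x)=x-y\in\partial g(y)$.

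### 1.2 Prior works

For a prescribed horizon, the $1/K^4$ rate is obtained by following Nesterov's method with OGM-G [8, 16]. It matches Nemirovsky's lower bound [13]. FISTA-G extends the rate to composite problems [10]. Later work improves the composite constants [2] and proves that OGM-G is optimal among fixed-step methods [6].

Diakonikolas and Wang [4] conjectured that anytime acceleration of the gradient norm is impossible under a bound on the initial function gap. The closest work to ours is by Vernimmen and Glineur [18]. In that setting, they prove that every nonadaptive horizon-independent linear-span method has worst-case squared gradient norm $\Omega(1/k)$ for infinitely many $k$. Their Huber functions penalize either slow progress or overshooting. Related arguments apply to stepsize schedules for gradient descent [9, 17]. Bad horizons are thus known to exist for these classes. Our subject is their number, for all deterministic methods.

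The opening phase of our lower bound is the classical resisting oracle built from a smoothed maximum of shifted affine functions [5, 7]. Our upper bound uses Nesterov's regularization [14] and the accelerated proximal framework of Monteiro and Svaiter [12], with an inner first-order solver as in Catalyst [11]. The shortness of the proximal displacements in this framework also underlies acceleration with ball oracles [3].

### 1.3 Contribution

The first contribution is the following classification.

| Rate | Fewest exceptions through time $K$ | Attained by |
|---|---|---|
| $q\le2$ | $0$ | gradient descent (known) |
| $2<q<3$ | $K^{q(q-1)/8}$, up to logarithms | Safe-APP (Section 4) |
| $3\le q\le4$ | $\Theta(K^{q/4})$ | restarts of FISTA+FISTA-G |

For $3\le q\le4$, we also characterize the exceptional sets that are possible over an infinite horizon. We do the same under a bound on the initial function gap.

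The second contribution is Theorem 4, an inequality that constrains any sequence of worst-case gradient bounds, monotone or not.

## 2 Making gradients small at rate $\mathcal O(1/k^q)$ outside an exceptional set

**Restarts.** The baseline is the standard doubling device. Use the times in $E$ to run FISTA+FISTA-G from $x_0$ with budgets $1,2,4,\dots$. At all other times, query the output of the last completed run, or $x_0$ if there is none.

With $2K$ iterations, FISTA+FISTA-G gives $\|\nabla f\|^2\le132L^2R^2/(K+2)^4$ [10, Corollary 1]. Hence

$$
\|\nabla f(x_k)\|^2=\mathcal O\big(L^2R^2/(1+n_E(k))^4\big)\qquad(k\notin E). \tag{2}
$$

With $K$ iterations, FISTA-G alone gives $\|\nabla f\|^2\le66L(f(x_0)-f_\star)/(K+2)^2$ [10, Theorem 1]. Restarting it gives

$$
\|\nabla f(x_k)\|^2=\mathcal O\big(L(f(x_0)-f_\star)/(1+n_E(k))^2\big)\qquad(k\notin E). \tag{3}
$$

Both bounds also hold for composite problems, with the prox-grad mapping in place of $\nabla f$.

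### 2.1 The optimal number of exceptions

**Theorem 1.** *Let $2<q\le4$ and*

$$
\beta(q)=\min\Big\{\frac{q(q-1)}8,\ \frac q4\Big\}.
$$

*(a) For every $C>0$, there are $c,K_0>0$, depending only on $q$ and $C$, such that (1) with finite $K\ge K_0$ implies $n_E(K)\ge cK^{\beta(q)}$.*

*(b) There is a constant $C$ such that, for every finite $K$, some method given $L$, $R$, and $K$ satisfies (1) with $n_E(K)=\mathcal O(K^{\beta(q)})$ if $q\ge3$, and with $n_E(K)=\tilde{\mathcal O}(K^{\beta(q)})$ if $q<3$.*

*Proof outline.* An adversary can neutralize the first $m\asymp K^{q/4}$ queries. After that, for a suitable slope $\sigma\gtrsim m^{-2}$, an exceptional query makes progress $\mathcal O(\sqrt\sigma)$. A query whose gradient norm is guaranteed to be at most $a$ makes progress $\mathcal O(a+a^2/\sigma)$. The total progress must reach a constant. Taking $\sigma\asymp\max\{m^{-2},m^{1-q}\}$ gives (a).

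For $q\ge3$, part (b) is (2) with $E=\{\lceil i^{4/q}\rceil: i\ge0\}$. For $q<3$, it requires a method that does most of its work at nonexceptional times. ∎

Sections 3.3 and 4.2 give the complete proof.

In Theorem 1(a), different exceptional indices could be caused by different functions. For $q\ge3$, one function suffices.

**Theorem 2.** *Let $3\le q\le4$ and $C>0$. There are $c,K_0>0$ with the following property. For every $K\ge K_0$ and every method in dimension $d\ge2K+3$, some $f\in\mathcal F(L,R)$ satisfies*

$$
\#\Big\{k\le K:\ \|\nabla f(x_k)\|^2>\frac{CL^2R^2}{(k+1)^q}\Big\}\ge cK^{q/4}.
$$

Thus the rate $1/k^3$ proposed in [10] fails at $\Omega(K^{3/4})$ of the first $K$ iterates. The rate $1/k^4$ fails at a constant fraction of them.

### 2.2 Infinite horizon

**Theorem 3.** *Let $E\subseteq\{0,1,\dots\}$.*

*(a) For $3\le q\le4$, some method has rate $q$ outside $E$ for all time if and only if $\liminf_K n_E(K)/K^{q/4}>0$.*

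*(b) For $2<q<3$, the same condition is sufficient, and $\sum_{k\in E}(k+1)^{-q/4}=\infty$ is necessary.*

*(c) Let $1<q\le2$ and $\Delta_0>0$. Consider the $L$-smooth convex functions with $f(x_0)-f_\star\le\Delta_0$, in all dimensions. Some method guarantees $\|\nabla f(x_k)\|^2=\mathcal O(L\Delta_0/(k+1)^q)$ for all $k\notin E$ on this class if and only if $\liminf_K n_E(K)/K^{q/2}>0$.*

Part (b) rules out $n_E(K)=\mathcal O(K^{q/4}/\log^2K)$. So for $2<q<3$, the smaller count of Theorem 1 is attainable at any prescribed $K$, but not at all $K$ simultaneously. Theorems 2 and 3 are proved in Appendix A.

**Other setups.** The lower bounds apply to composite problems, which include smooth ones. They also apply to the proximal-point setup with a fixed parameter, because our hard functions are Moreau envelopes.

Measuring the gradient at $x_k^+=x_k-\nabla f(x_k)/L$ changes only the constants. Indeed, $\|\nabla f(x_k^+)\|\ge\frac12\|\nabla f(x_k)\|$ whenever $f$ is $(L/2)$-smooth.

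## 3 Cone structure for the lower bound

Replacing $f$ by $f(x_0+R\,\cdot)/(LR^2)$, we assume from now on that $L=R=1$ and $x_0=0$. Let

$$
\mathcal F_\Delta=\{f\in\mathcal F(1,1): f(0)-f_\star\le\Delta\}.
$$

**Theorem 4.** *Let $\Delta>0$ and $d\ge2K+3$. Suppose a method satisfies $\|\nabla f(x_j)\|\le a_j\in(0,\infty]$ for all $j\le K$ and all $f\in\mathcal F_\Delta$, where $a_K\le\Delta/12$. Let $m=\lfloor 1/(8\sqrt\Delta)\rfloor$. Then $m\le K$, and for all $\sigma_m\ge\dots\ge\sigma_K\ge\Delta$,*

$$
\sum_{j=m}^K\min\Big\{\sqrt{\sigma_j},\ a_j+\frac{a_j^2}{\sigma_j}\Big\}>\frac1{128}. \tag{4}
$$

The adversary keeps all revealed function values above a slowly sinking cone. It may add a tilted copy of the cone to the function, at the price of moving the minimizer. At a query that carries a guarantee, it need not pay this price. The method must be prepared for such a copy, and this alone limits the progress of the query.

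### 3.1 The invariant

We answer queries with $M_g$, where $g$ is a convex function that we enlarge as the method runs. Let $y_j=\operatorname{Prox}_g(x_j)$. Enlarging $g$ without changing $g(y_j)$ changes neither $y_j$ nor the answer at $x_j$.

A unit vector is *fresh* if it is orthogonal to the span $V$ of all queries received and all fresh vectors used so far. Every $g$ below depends only on the projection onto the current $V$. Hence its subgradients and the points $y_j$ lie in $V$. We use at most $K+2$ fresh vectors, so $d\ge2K+3$ suffices.

**Opening phase.** Fix an integer $0\le m\le1/(8\sqrt\Delta)$, set $\gamma_0=2\Delta^{3/4}$, and start with $g=0$. On receiving $x_j$ with $j<m$, choose a fresh $e_j$ and define

$$
\ell_j(y)=\Delta-j\gamma_0^2-\gamma_0\langle e_j,y\rangle.
$$

Replace $g$ by $\max\{g,\ell_j\}$ and answer.

Since $x_j-y_j\in\partial g(y_j)$ and $x_j\perp e_j$, we have $\langle e_j,y_j\rangle\le\gamma_0$. Therefore

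$$
g(y_j)\ge\Delta-(j+1)\gamma_0^2\ge\Delta/2.
$$

For $i>j$, we have $\ell_i(y_j)=\Delta-i\gamma_0^2\le g(y_j)$, so later pieces preserve this answer.

Let $V_0$ be the space $V$ after these $m$ steps, and let $Q$ be the orthogonal projection onto $V_0^\perp$. Choose one more fresh vector $e_\star$ and replace $g$ by

$$
\max\big\{g,\ \Delta\big(\tfrac12-\langle e_\star,\cdot\rangle\big)\big\}.
$$

The new piece equals $\Delta/2$ on $V_0$, so all answers are preserved. The resulting function vanishes at

$$
z=\frac{\Delta}{\gamma_0}\sum_{j<m}e_j+\frac12e_\star,
\qquad\text{where}\qquad
\frac{m\Delta^2}{\gamma_0^2}\le\frac1{32},\quad \|z\|^2\le\frac9{32}. \tag{5}
$$

**States.** A *state* is a tuple $(g,z,\sigma,\rho)$, with $z\in V$, $\sigma>0$, and $\rho\ge0$, that satisfies three conditions.

- **(S1)** $M_g$ reproduces all answers, $g(0)\le\Delta$, and $g(z)=0$.
- **(S2)** $g(y)=\max\{\ell_0(y),\dots,\ell_{m-1}(y),\bar g(Qy)\}$, where $\bar g$ is convex and $\bar g(Qy)\ge\max\{0,\Delta(\frac12-\|Qy\|)\}$.
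- **(S3)** $g(y_j)\ge\sigma(\|Qy_j\|-\rho)$ for every answered query $j$.

The opening phase gives a state with $\rho=0$ and any $\sigma>0$, because $Qy_j=0$ for $j<m$. Since $g\ge0$, we may decrease $\sigma$ or increase $\rho$ at any time. If $\|z\|\le1$, then $M_g\in\mathcal F_\Delta$.

**Lemma 1.** *In a state with $\sigma\ge\Delta$, $\rho\le\frac14$, and $\|z\|\le1$, every answered query has gradient norm greater than $\Delta/12$.*

*Proof.* Let $y=y_j$, and write $g(y)=\nu\Delta$ and $t=\|Qy\|$. Conditions (S2) and (S3) give $\nu\ge\frac12-t$ and $\nu\ge t-\frac14$. In particular, $\nu\ge\frac18$. Define

$$
w=(I-Q)y+\frac{\nu\Delta}{\gamma_0}\sum_{i<m}e_i+Qz.
$$

Then $\ell_i(w)=\ell_i(y)-\nu\Delta\le0$ and $\bar g(Qw)=\bar g(Qz)=0$, so $g(w)=0$. By (5),

$$
\|w-y\|\le\frac\nu5+t+1\le\frac\nu5+\nu+\frac54<12\nu.
$$

The subgradient inequality gives $\nu\Delta\le\|x_j-y\|\,\|w-y\|$, and the claim follows. ∎

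### 3.2 Two ways to answer a query

Consider a state with $\|z\|\le1$ and a new query $x$, which we include in $V$. Let $P$ be the orthogonal projection onto $V\cap V_0^\perp$, and let $e$ be fresh. For $\gamma\ge\sigma$, define

$$
\chi(y)=\sigma(\|Py\|-\rho)-\gamma\langle e,y\rangle,\qquad
g^\gamma=\max\{g,\chi\},\qquad
z^\gamma=z+\frac\sigma\gamma e.
$$

By (S3), $g^\gamma$ preserves all earlier answers. Also $\chi(0)\le0$ and $\chi(z^\gamma)\le0$, and $\chi(y)$ depends only on $Qy$. Thus $(g^\gamma,z^\gamma)$ satisfies (S1) and (S2), and

$$
\|z^\gamma\|^2=\|z\|^2+\sigma^2/\gamma^2. \tag{6}
$$

Let $y'=\operatorname{Prox}_{g^\gamma}(x)$. The subdifferential rule for a maximum gives

$$
x-y'=(1-\alpha)v+\alpha(u-\gamma e), \tag{7}
$$

where $\alpha\in[0,1]$, $v\in\partial g(y')\subseteq V$, $u\in V$, and $\|u\|\le\sigma$. Moreover, $g(y')\ge\chi(y')$ if $\alpha<1$. Equation (7) shows that $y'\in V+\alpha\gamma e$.

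**Lemma 2 (raise).** *After answering $x$ with $M_{g^\gamma}$, the tuple $(g^\gamma,z^\gamma,\sigma,\rho+2\gamma^2/\sigma)$ is a state.*

*Proof.* Only (S3) at $y'$ remains to be checked. Since $Qy'=Py'+\alpha\gamma e$ and $\sigma\le\gamma$,

$$
g^\gamma(y')\ge\chi(y')\ge\sigma(\|Qy'\|-\rho)-\sigma\gamma-\gamma^2\ge\sigma(\|Qy'\|-\rho)-2\gamma^2. \qquad\blacksquare
$$

**Lemma 3 (pass).** *Suppose $\|x-y'\|\le a\le\gamma/2$. Then $\|\nabla M_g(x)\|\le6a$. After answering $x$ with the unchanged function $M_g$, the tuple $(g,z,\sigma,\rho+16\gamma a/\sigma)$ is a state.*

*Proof.* The $e$-component of (7) gives $\alpha\gamma\le a$. Hence $\alpha\le\frac12$ and $\alpha\sigma\le a$. The component in $V$ then gives $\|v\|\le4a$.

Let $y=\operatorname{Prox}_g(x)\in V$. Since $y'=\operatorname{Prox}_g(y'+v)$, nonexpansiveness gives

$$
\|y-y'\|\le\|x-y'-v\|\le5a.
$$

Thus $\|x-y\|\le6a$. Finally,

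$$
\begin{aligned}
g(y)&\ge g(y')+\langle v,y-y'\rangle\ \ge\ \chi(y')-20a^2\\
&\ge\sigma(\|Qy\|-\rho)-5\sigma a-\gamma a-20a^2\\
&\ge\sigma(\|Qy\|-\rho)-16\gamma a. \qquad\blacksquare
\end{aligned}
$$

### 3.3 The lower bounds

*Proof of Theorem 4.* If $m>K$, run the opening phase with $K+1$ in place of $m$. Lemma 1 then contradicts $a_K\le\Delta/12$. So $m\le K$.

Let $\omega_j$ be the $j$-th summand in (4), and suppose $\sum_j\omega_j\le1/128$. Run the opening phase. For $j=m,\dots,K$, lower $\sigma$ to $\sigma_j$ and proceed as follows.

- **If $\omega_j=\sqrt{\sigma_j}$,** then $\sigma_j\le1$. Raise with $\gamma=\sigma_j^{3/4}\ge\sigma_j$. This adds $2\omega_j$ to $\rho$ and $\omega_j$ to $\|z\|^2$.

- **Otherwise,** set $\gamma=2(a_j+\sigma_j)$. By (5) and (6),
$$
\|z^\gamma\|^2\le\tfrac9{32}+\tfrac1{128}+\tfrac14<1.
$$
So $M_{g^\gamma}$ belongs to $\mathcal F_\Delta$ and reproduces the history. The method therefore makes the same query $x_j$ on this function, and its guarantee gives $\|x_j-y'\|\le a_j$. Pass by Lemma 3. This adds $32\omega_j$ to $\rho$.

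At the end, $\rho\le\frac14$ and $\|z\|\le1$. The final function $M_g$ belongs to $\mathcal F_\Delta$, and Lemma 1 gives $\|\nabla M_g(x_K)\|>\Delta/12\ge a_K$. This is a contradiction. ∎

*Proof of Theorem 1(a).* If $E$ contains every integer in $[K/2,K]$, the claim holds because $\beta(q)\le1$. Otherwise, replacing $K$ by an index in $[K/2,K]\setminus E$ affects only the constants. So assume $K\notin E$.

Let $b=\sqrt C$. Set $a_j=b(j+1)^{-q/2}$ for $j\notin E$, and $a_j=\infty$ for $j\in E$. Apply Theorem 4 with $\Delta=12a_K$, so that $m=\Theta(K^{q/4})$, and with the constant slope

$$
\sigma=\max\{\Delta,\ 512b^2m^{1-q}\}.
$$

The indices $j\ge m$ outside $E$ satisfy $\sum a_j^2/\sigma\le1/512$. Since $q>2$, they also satisfy $\sum a_j\le1/512$ for large $K$. Hence (4) gives

$$
n_E(K)\ge\frac1{256\sqrt\sigma}=\Omega\big(\min\{K^{q/4},\,K^{q(q-1)/8}\}\big). \qquad\blacksquare
$$

## 4 Acceleration with few risky queries

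The term $a_j^2/\sigma_j$ in (4) leaves room for queries that carry a guarantee to contribute to acceleration. We now show that they can. A *labeled procedure* declares each query *safe* or *risky* before making it.

**Theorem 5.** *Let $N\ge2$ and $N^{-3/2}\le a\le N^{-1}$. There is a deterministic labeled procedure with the following properties for every $f\in\mathcal F(1,1)$.*

1. *It makes $\tilde{\mathcal O}(N)$ queries, of which $\tilde{\mathcal O}(1/(a\sqrt N))$ are risky.*
2. *Every safe query has $\|\nabla f\|\le a$.*
3. *Its output has $\|\nabla f\|\le N^{-2}$.*

*The hidden factors are polylogarithmic in $N$, uniformly in $a$.*

### 4.1 The method

The next lemma computes a proximal step. Only a few risky queries are needed to reach a region of small gradients, and the routine then stays in that region. Appendix B contains the proof.

**Lemma 4.** *Let $h$ be convex and $2$-smooth, let $\lambda,\delta>0$, and put*

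$$
r=\|x-\operatorname{Prox}_{\lambda h}(x)\|,\qquad \Gamma=\log(2+\lambda+r/\delta).
$$

*A deterministic labeled routine, which is not given $r$, finds $y'$ and $\nabla h(y')$ such that*

$$
\|\lambda\nabla h(y')+y'-x\|\le\tfrac12\|y'-x\|. \tag{8}
$$

*It makes $\mathcal O((1+\sqrt\lambda+r/\delta)\Gamma^3)$ queries, of which $\mathcal O((1+\sqrt{r/\delta})\Gamma^3)$ are risky. Every safe query has $\|\nabla h\|\le43\delta$.*

Set

$$
\mu=\frac1{2N^2},\qquad h=f+\frac\mu2\|\cdot\|^2,\qquad\theta=\frac{(Na)^2}2,\qquad\delta=\frac a{200}.
$$

Then $1/(2N)\le\theta\le1/2$. The method (**Safe-APP**), a safeguarded accelerated proximal point method, runs $\lceil\log_2(1/\mu)\rceil$ epochs. The first epoch starts from $w=0$. Each epoch sets $y=z=w$ and $A=1$, and repeats

$$
\begin{aligned}
A'&=A/(1-\theta),\qquad\lambda=\theta^2A',\qquad x=(1-\theta)y+\theta z,\\
y'&=\text{the output of Lemma 4},\\
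z'&=z-\theta A'\nabla h(y'),\\
(A,y,z)&\leftarrow(A',y',z')
\end{aligned}
$$

until $A\ge12/\mu$. It then sets $w=y$. The output is the last $w$.

*Proof of Theorem 5.* Let $w_\star$ minimize $h$. Comparison with a minimizer of $f$ gives $\|w_\star\|\le1$.

*Safety.* Strong convexity gives $\mu\|u-w_\star\|\le\|\nabla h(u)\|$. So at a safe query $u$,

$$
\|\nabla f(u)\|\le2\|\nabla h(u)\|+\mu\le86\delta+\mu\le a.
$$

*Accuracy.* Following [12], let

$$
U=A\big(h(y)-h(w_\star)\big)+\tfrac12\|z-w_\star\|^2,
$$

and write $v=\nabla h(y')$. Add the convexity inequalities from $y'$ to $y$ and to $w_\star$, with weights $A$ and $\theta A'$. Expanding $\|z'-w_\star\|^2$ then gives

$$
\begin{aligned}
U'-U&\le A'\Big(\langle v,y'-x\rangle+\frac\lambda2\|v\|^2\Big)\\
&=\frac{\|\lambda v+y'-x\|^2-\|y'-x\|^2}{2\theta^2}
\ \le\ -\frac{3\|y'-x\|^2}{8\theta^2}.
\end{aligned} \tag{9}
$$

An epoch starts with $U\le\frac32\|w-w_\star\|^2$ and ends with $U\ge6\|y-w_\star\|^2$. It therefore halves the distance to $w_\star$. The output satisfies

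$$
\|\nabla f(w)\|\le\|\nabla f(w_\star)\|+\|w-w_\star\|\le2\mu=N^{-2}.
$$

*Cost.* There are $J=\mathcal O(\theta^{-1}\log^2N)$ calls to Lemma 4, each with $\lambda\le48\theta^2N^2$. Strong convexity of the proximal subproblem and (8) give

$$
\|y'-\operatorname{Prox}_{\lambda h}(x)\|\le\tfrac12\|y'-x\|,
$$

so $r\le\frac32\|y'-x\|$. Summing (9) over all steps and epochs gives $\sum_{i\le J}r_i^2\le12\theta^2$. In particular, $\Gamma=\mathcal O(\log N)$ in every call.

By the Cauchy–Schwarz inequality, the total number of queries is

$$
\tilde{\mathcal O}\big(J+J\theta N+\theta\sqrt J/a\big)=\tilde{\mathcal O}(N).
$$

By Hölder's inequality, the number of risky queries is

$$
\tilde{\mathcal O}\big(J+J^{3/4}\sqrt{\theta/a}\big)=\tilde{\mathcal O}\Big(\frac1{(Na)^2}+\frac1{a\sqrt N}\Big).
$$

The second term dominates because $a\ge N^{-3/2}$. ∎

### 4.2 Fixing the exceptional set in advance

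The positions of the risky queries depend on $f$. We remove this dependence by making each one wait for a reserved time.

*Proof of Theorem 1(b) for $2<q<3$.* We may assume that $K$ is large. Let $N=(K+1)^{q/4}$, and let $\Lambda$ be a sufficiently large polylogarithmic bound on the hidden factors in Theorem 5. Set

$$
T=\lceil\Lambda N\rceil,\qquad a=(3T)^{-q/2},\qquad n=\Big\lceil\frac{\Lambda}{a\sqrt N}\Big\rceil,\qquad D=\Big\lceil\frac Tn\Big\rceil.
$$

Since $2<q<3$, we have $N^{-3/2}\le a\le N^{-1}$, and hence $n\le T$. The method has three stages.

1. The first $n$ times belong to $E$. Use them to run FISTA+FISTA-G. Since $n^2\ge\Lambda^2/a$, this gives a point $\bar x$ with $\|\nabla f(\bar x)\|\le a$.

2. Among the next $2T$ times, every $D$-th belongs to $E$. Run Safe-APP, delaying each risky query until the next time in $E$. Query $\bar x$ whenever idle. The run fits in this stage, because $T+n(D-1)\le2T$.

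3. At all later times, query the output of Safe-APP.

A nonexceptional query in stage 2 has gradient norm at most $a\le(k+1)^{-q/2}$, since $k+1\le3T$. In stage 3, the gradient norm is at most $N^{-2}=(K+1)^{-q/2}$. Thus (1) holds with $C=1$, and

$$
|E|\le3n=\tilde{\mathcal O}\big(N^{(q-1)/2}\big)=\tilde{\mathcal O}\big(K^{q(q-1)/8}\big). \qquad\blacksquare
$$

## 5 Conclusion

For deterministic methods in unrestricted dimension, every polynomial improvement over gradient descent leaves polynomially many iterates without the improved guarantee. From the rate $1/k^3$ onward, restarting FISTA+FISTA-G exempts as few iterates as possible, up to a constant factor. Below that rate, the remaining iterates can do useful work, and the count at a prescribed horizon drops to $K^{q(q-1)/8}$ up to logarithms.

Several questions remain for $2<q<3$. We do not know whether the logarithmic factors or the knowledge of $R$ can be removed, or how many violations a single function can force. We have analyzed Safe-APP only for smooth problems, and our lower bounds do not cover randomized methods.

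## References

[1] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.

[2] J. Bok and J. M. Altschuler. Optimized methods for composite optimization: a reduction perspective. Preprint, 2025.

[3] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

[4] J. Diakonikolas and P. Wang. Potential function-based framework for minimizing gradients in convex and min-max optimization. *SIAM J. Optim.*, 2022.

[5] Y. Drori. The exact information-based complexity of smooth convex minimization. *J. Complexity*, 2017.

[6] B. Grimmer, S. Jo, and C. Park. On minimax optimality and uniqueness of fixed-step first-order methods for smooth convex optimization. arXiv:2609.07671, 2026.

[7] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.

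[8] D. Kim and J. A. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *J. Optim. Theory Appl.*, 2021.

[9] G. Kornowski and O. Shamir. Open problem: anytime convergence rate of gradient descent. *COLT*, 2024.

[10] J. Lee, C. Park, and E. K. Ryu. A geometric structure of acceleration and its role in making gradients small fast. *NeurIPS*, 2021.

[11] H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.

[12] R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.

[13] A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 1992.

[14] Y. Nesterov. How to make the gradients small. *Optima*, 88, 2012.

[15] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

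[16] Y. Nesterov, A. Gasnikov, S. Guminov, and P. Dvurechensky. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. *Optim. Methods Softw.*, 2021.

[17] C.-E. Tsai, I. Fatkhullin, L. Zhang, and N. He. Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053, 2026.

[18] P. Vernimmen and F. Glineur. Can acceleration in gradient-norm minimization be anytime? Sharp last-iterate limits in smooth convex optimization. arXiv:2609.05710, 2026.

## A Omitted proofs of Section 2

*Proof of Theorem 2.* Let $b=\sqrt C$ and $a_j=b(j+1)^{-q/2}$. Set

$$
\Delta=72a_{\lfloor K/2\rfloor},\qquad m=\min\Big\{\Big\lfloor \frac K2\Big\rfloor,\Big\lfloor\frac1{8\sqrt\Delta}\Big\rfloor\Big\},
$$

$$
\gamma=2bm^{-3/2},\qquad\sigma=\max\{\Delta,\ 512b^2m^{-2}\}.
$$

Then $m=\Theta(K^{q/4})$ and $\sigma=\Theta(m^{-2})$. For large $K$ we have $\gamma\ge\sigma$. Since $q\ge3$, we also have $\gamma\ge2a_j$ for $j\ge m$.

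Run the opening phase. At each query $j\ge m$, raise if $\|x_j-y'\|>a_j$, and pass otherwise. Every raise produces a violation, which all later functions preserve.

The passes increase $\rho$ by at most

$$
\frac{16\gamma}\sigma\sum_{j\ge m}b(j+1)^{-3/2}\le\frac{64b^2}{\sigma m^2}\le\frac18.
$$

Each raise increases $\rho$ by $2\gamma^2/\sigma=\mathcal O(1/m)$ and $\|z\|^2$ by $\sigma^2/\gamma^2=\mathcal O(1/m)$. So for a small constant $c'\in(0,1]$, we can afford $\lfloor c'm\rfloor$ raises while keeping $\rho\le\frac14$ and $\|z\|\le1$. Stop modifying $g$ once this many raises have occurred.

Until then, a pass at a time $j\ge\lfloor K/2\rfloor$ is impossible. It would return a gradient of norm at most $6a_j\le\Delta/12$, contrary to Lemma 1. All $\lfloor c'm\rfloor$ raises therefore occur by time $K$, and the final $M_g$ is the required function. ∎

*Proof of Theorem 3.* Sufficiency in all three parts follows from (2) and (3). Necessity in (a) is Theorem 1(a).

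For (b), suppose the series converges. Then there are arbitrarily large $K\notin E$. Define $b$ and $a_j$ as in the proof of Theorem 1(a). Apply Theorem 4 with $\sigma_j=12b(j+1)^{-q/2}$ and $\Delta=\sigma_K$. The left side of (4) is at most

$$
\sqrt{12b}\sum_{j\in E,\ j\ge m}(j+1)^{-q/4}+2b\sum_{j\ge m}(j+1)^{-q/2}.
$$

This tends to zero as $K\to\infty$, a contradiction.

For (c), we may again assume $K\notin E$, because $q/2\le1$. The guarantee holds in particular for functions with a minimizer within any chosen distance $R$. Rescaling gives $\Delta=\Delta_0/(LR^2)$ and bounds

$$
a_j=b\sqrt\Delta\,(j+1)^{-q/2}\qquad(j\notin E)
$$

on $\mathcal F_\Delta$, with $b$ independent of $R$.

Choose $R$ so that $\sqrt\Delta=12b(K+1)^{-q/2}$, which gives $a_K=\Delta/12$. Take $\sigma_j=\Delta$ for all $j$. For $j\le K$ we have $a_j\ge\Delta/12$, so $a_j\le12a_j^2/\Delta$. The nonexceptional indices therefore contribute at most

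$$
13b^2\sum_{j\ge m}(j+1)^{-q}
$$

to (4). This tends to zero because $q>1$. Hence $n_E(K)\sqrt\Delta\ge1/256$ for large $K$, that is, $n_E(K)=\Omega(K^{q/2})$. ∎

## B Omitted proofs of Section 4

*Proof of Lemma 4.* Let $\phi=h+\frac1{2\lambda}\|\cdot-x\|^2$, with minimizer $p$. This function is $(1/\lambda)$-strongly convex and $L_\phi$-smooth, where $L_\phi=2+1/\lambda$. Condition (8) at a point $w$ reads

$$
\|\nabla\phi(w)\|\le\|w-x\|/(2\lambda).
$$

The routine applies inexact proximal steps to $\phi$, called *rounds*, and groups them into *blocks*. It starts with a risky query at $w_0=x$. Write $s_i=\|\nabla\phi(w_i)\|$.

**Step 1: one round.** Round $i\ge1$ has a parameter $t=t_i\in(0,\lambda]$. Define

$$
\psi=\phi+\frac1{2t}\|\cdot-w_{i-1}\|^2,\qquad
\kappa=1+L_\phi t\le2+2t,\qquad
\eta_i=\frac1{4i^2}.
$$

Let $p_i$ minimize $\psi$. This function is $(1/t)$-strongly convex and $L_\psi$-smooth, with $L_\psi=\kappa/t$. From $u_0=v_0=w_{i-1}$, run Nesterov's method

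$$
v_{k+1}=u_k-\frac{\nabla\psi(u_k)}{L_\psi},\qquad
u_{k+1}=v_{k+1}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(v_{k+1}-v_k).
$$

Its standard guarantee [15, Section 2.2] is

$$
\psi(v_k)-\psi(p_i)\le(1-\kappa^{-1/2})^k\Big(\psi(v_0)-\psi(p_i)+\frac{\|v_0-p_i\|^2}{2t}\Big).
$$

After a predetermined number $k=\mathcal O(\sqrt\kappa\log(\kappa/\eta_i))$ of steps, the point $w_i=v_k$ therefore satisfies

$$
\|w_i-p_i\|\le\frac{\eta_i}{\kappa}\|w_{i-1}-p_i\|. \tag{10}
$$

The round ends by querying $w_i$.

**Step 2: gradients within a round.** The gradient-step inequality [1, Lemma 2.3] gives

$$
\psi(v_{k+1})+\frac{L_\psi}2\|v_{k+1}-v_k\|^2\le\psi(v_k)+\frac{L_\psi}2\|u_k-v_k\|^2.
$$

Since $\|u_{k+1}-v_{k+1}\|\le\|v_{k+1}-v_k\|$, induction yields

$$
\psi(v_k)-\psi(p_i)+\frac{L_\psi}2\|u_k-v_k\|^2\le\psi(v_0)-\psi(p_i)\le\frac{t s_{i-1}^2}2.
$$

Hence $\|\nabla\psi(v_k)\|$ and $L_\psi\|u_k-v_k\|$ are both at most $\sqrt\kappa\,s_{i-1}$. So every query $u$ of the round has $\|\nabla\psi(u)\|\le2\sqrt\kappa\,s_{i-1}$.

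Strong convexity gives $\|u-w_{i-1}\|/t\le\|\nabla\psi(u)\|+s_{i-1}$. Therefore

$$
\|\nabla\phi(u)\|\le5\sqrt\kappa\,s_{i-1}. \tag{11}
$$

**Step 3: progress of a round.** We have $w_{i-1}-p_i=t\nabla\phi(p_i)$. Monotonicity of $\nabla\phi$ then gives $\|\nabla\phi(p_i)\|\le s_{i-1}$. By (10),

$$
s_i\le(1+\eta_i)\|\nabla\phi(p_i)\|\le(1+\eta_i)s_{i-1}.
$$

Firm nonexpansiveness of the proximal map and (10) also give

$$
\|w_i-p\|\le(1+\eta_i)\|w_{i-1}-p\|.
$$

Since $\prod_i(1+\eta_i)<2$, we obtain

$$
s_j\le2s_i\quad(j\ge i),\qquad\|w_i-p\|\le2r. \tag{12}
$$

Finally, convexity and (10) give

$$
\phi(w_{i-1})-\phi(p_i)\ge t\|\nabla\phi(p_i)\|^2,\qquad
\phi(w_i)-\phi(p_i)\le\eta_i(1+\eta_i)\,t\|\nabla\phi(p_i)\|^2.
$$

As $\eta_i\le\frac14$, it follows that

$$
\phi(w_{i-1})-\phi(w_i)\ge\tfrac14t_is_i^2. \tag{13}
$$

**Step 4: blocks.** Let $w$ be the current point and $s=\|\nabla\phi(w)\|$. If (8) holds at $w$, return $w$. Otherwise, run rounds until the gradient norm of $\phi$ is at most $s/2$, using the following rules.

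- If $s>\delta$, label all queries of the block risky, and use $t=\min\{4^j,\lambda\}$ in its rounds $j=0,1,\dots$.
- If $s\le\delta$, label all queries of the block safe, and use $t=\min\{\delta^2/s^2,\lambda\}$ throughout.

Because (8) fails at the start of the block,

$$
r\le\|x-w\|+\|w-p\|<3\lambda s. \tag{14}
$$

Since $s_0\le(2+1/\lambda)r$ and each block halves $s$, there are $\mathcal O(\log(2+\lambda))$ blocks.

By (12), a block starts with $\phi(w)-\phi(p)\le2rs$. Each of its rounds except the last ends with $s_i>s/2$. So (13) and (14) give

$$
\sum_{\text{rounds of the block except the last}}t_i\ \le\ \frac{32r}s\ <\ 96\lambda. \tag{15}
$$

**Step 5: cost.** By (15), a risky block has $\mathcal O(\log(2+\lambda))$ rounds, each with $t\le\max\{1,128r/\delta\}$.

A safe block with $t=\lambda$ has at most $97$ rounds. Any other safe block has $1\le t=\delta^2/s^2<\lambda$ and at most $1+32rs/\delta^2\le1+32r/\delta$ rounds. In both cases,

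$$
\sum_{\text{rounds of the block}}\sqrt\kappa=\mathcal O\big(1+\sqrt\lambda+r/\delta\big).
$$

These counts also show that $\log(\kappa/\eta_i)=\mathcal O(\Gamma)$ in every round. Summing over the blocks gives both query bounds.

**Step 6: safety.** In a safe block, $\kappa s^2\le(2+2t)s^2\le4\delta^2$. By (11) and (12), each of its queries $u$ satisfies $\|\nabla\phi(u)\|\le20\delta$. Strong convexity of $\phi$ and (14) now give

$$
\|\nabla h(u)\|\le\|\nabla\phi(u)\|+\frac{\|u-p\|+r}\lambda\le2\|\nabla\phi(u)\|+3s\le43\delta. \qquad\blacksquare
$$
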